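\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}

\title{Pareto Convergence of Implicit Gradient Surgery\\ with One Descent Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Machine unlearning must lower an unlearning loss while protecting a retaining loss. The EUPMU algorithm of Zhou et al.\ (2025) does so by gradient descent on a weighted sum whose weight changes during training. Its main guarantee is Pareto convergence, at rate $\cO(1/t)$ for convex losses and $\cO(1/t^{1/2})$ for non-convex losses. The original convex analysis passes through static regret, dynamic regret and an averaging step, and the non-convex analysis is a separate argument. We obtain both rates from one descent inequality. Summing it gives the non-convex rate. Multiplying it by the step index before summing gives the convex rate, directly at the last iterate. The proof uses only convexity and the quadratic bound for smooth functions, and all its constants are explicit. We also give a short proof of the auxiliary theorem on the weight, after a necessary correction to its statement.
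\end{abstract}

\section{Introduction}

Removing unwanted information from a trained model tends to damage the rest of its behavior. Gradient surgery limits the damage by correcting the unlearning gradient whenever it opposes the retaining gradient, but it needs a backward pass for each loss. Zhou et al.~\cite{eupmu} avoid the second pass with \textit{Efficient Utility-Preserving Machine Unlearning (EUPMU)}, which estimates the size of the correction from observed loss values. The method has since been used for concept erasure in image and video generators~\cite{erasepp,zerase}.

The main theoretical result of~\cite{eupmu} is that EUPMU converges in the Pareto sense. It consists of a convex statement (their Theorem~3.5) and a non-convex one (their Theorem~3.7). The difficulty is that the function being minimized changes at every step, and the individual losses need not decrease. In the convex case, \cite{eupmu} therefore treats the run as an online learning problem, in which every step has its own minimizer.

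These moving minimizers are not needed. The textbook potential for gradient descent~\cite{bansal} multiplies the optimality gap by the step index $i$. A weight change of order $\beta_i$ thus raises that potential by $\cO(i\beta_i)$, and the summability of $i\beta_i$ is already a hypothesis of the theorem. From this observation we obtain the following.

1) We prove both Pareto theorems from one inequality (Proposition~\ref{prop:step}). The complete argument is in Appendices~\ref{app:step}--\ref{app:stat}. It has no regret bound, and it averages neither iterates nor weights.

2) The shorter proof gives slightly more. The convex bound holds at the last iterate, for one composite loss that serves the whole run, and without bounded losses. The tolerances need only be bounded, and the non-convex bound needs only $\sum_i\beta_i=\cO(1)$.

3) For completeness we treat the remaining theorem of~\cite{eupmu}, on the accuracy of the weight (their Theorem~3.4). It is false as printed, and we prove the version to which its original proof is addressed. The Pareto theorems do not depend on it.

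\section{Background}
This section recalls the algorithm and the two notions of convergence, and explains why the usual short multi-objective proof is unavailable. Earlier work is discussed further in Appendix~\ref{app:related}.

\subsection{Machine Unlearning with Implicit Gradient Surgery}
Let $\ell_u,\ell_r:\mathbb{R}^n\to\mathbb{R}$ be the \emph{unlearning} and \emph{retaining} objectives, and put $\cC_\lambda=\ell_u+\lambda\ell_r$. EUPMU takes step sizes $\alpha_i>0$ and $\beta_i\ge0$, tolerances $\varepsilon_i\ge0$, and a cap $D>0$. From a model $\bt_1$ and the weight $\lambda_1=0$, it computes
\begin{equation}\label{eq:alg}
\begin{aligned}
\bd_i&=\nabla\cC_{\lambda_i}(\bt_i), &
\bt_{i+1}&=\bt_i-\alpha_i\bd_i,\\
\tilde\delta_i&=\frac{\ell_r(\bt_i)-\ell_r(\bt_{i+1})}{\alpha_i}+\varepsilon_i,\qquad &
\lambda_{i+1}&=\Pi_{[0,D]}\big(\lambda_i-\beta_i\tilde\delta_i\big),
\end{aligned}
\end{equation}
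where $\Pi_{[0,D]}$ clips its argument to $[0,D]$.

\subsection{Multi-Objective Optimization}
\begin{define}
Let $\Delta_2$ be the set of pairs of nonnegative numbers with sum one. A \textbf{composite loss} is a function $\cC=\mu_u\ell_u+\mu_r\ell_r$ with $(\mu_u,\mu_r)\in\Delta_2$. A point is \textbf{Pareto optimal} if neither objective can be lowered without raising the other. It is \textbf{Pareto stationary} if the gradient of some composite loss vanishes there.
\end{define}
As in~\cite{eupmu}, convex convergence is measured by $\cC(\bt)-\min\cC$. No point improves on a minimizer of $\cC$ in both objectives, and the minimizer is Pareto optimal when both weights are positive.

\medskip\noindent\textbf{Does the Standard Multi-Objective Proof Apply?}
A short proof of the $\cO(1/t)$ rate is known for methods that never increase any objective~\cite{fliege,hu}. In~\eqref{eq:alg}, however, the weight can grow only at a step where $\ell_r$ increases. That proof therefore covers only runs with $\lambda_i\equiv0$, in which no surgery takes place.

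\section{Pareto Convergence with One Descent Inequality}
We first state the inequality, then the theorems, and finally compare the proof with the original one. Throughout, both objectives are $G$-smooth and $L$-Lipschitz, and $\varepsilon_i\le E$ for all $i$. We write
\[
K=(1+D)L^2+E.
\]
The hypothesis $\sum_i\varepsilon_i=\cO(1)$ of~\cite{eupmu} implies $E=\cO(1)$.

\subsection{Descent under a Moving Weight}
Fix any point $\bz\in\mathbb{R}^n$. We follow the gap between the iterate and $\bz$, measured with the current weight:
\[
g_i=\cC_{\lambda_i}(\bt_i)-\cC_{\lambda_i}(\bz).
\]
The gap may be negative.

\begin{proposition}\label{prop:step}
The weights satisfy $|\lambda_{i+1}-\lambda_i|\le K\beta_i$. If $\alpha_i=\alpha\le\frac1{(1+D)G}$ and $|\ell_r(\bt_{i+1})-\ell_r(\bz)|\le M$, then
\begin{equation}\label{eq:step}
g_{i+1}\le g_i-\frac\alpha2\|\bd_i\|^2+KM\beta_i.
\end{equation}
\end{proposition}

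\subsection{Theoretical Analysis}
Summing~\eqref{eq:step} with multipliers $1,2,3,\dots$ settles the convex case. The length $T$ of the run may be finite or infinite. For $T=\infty$, the symbol $\lambda_T$ denotes $\lim_i\lambda_i$.

\begin{theorem}[Pareto Optimality]\label{thm:opt}
Let both objectives be convex. Assume (i) $\|\bt_i\|\le B$ for all $i\le T$; (ii) $\alpha_i=\alpha\le\frac1{(1+D)G}$; (iii) $\sum_{i<T}i\beta_i\le S$. Let $\cC$ be the composite loss $\cC_{\lambda_T}/(1+\lambda_T)$. For every $\bz\in\mathbb{R}^n$ and every integer $2\le t\le T$,
\begin{equation}\label{eq:opt}
\cC(\bt_t)-\cC(\bz)\le\frac1{t-1}\left(\frac{R^2}{2\alpha}+KLRS\right),
\qquad R=B+\|\bz\|.
\end{equation}
If $T=\infty$, then $\cC$ has a global minimizer of norm at most $B$, and
\begin{equation}\label{eq:optmin}
\cC(\bt_t)-\min_{\bt\in\mathbb{R}^n}\cC(\bt)\le\frac{2B^2/\alpha+2KLBS}{t-1}.
\end{equation}
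\end{theorem}

With $\bz$ a minimizer of $\cC$, this is the $\cO(1/t)$ bound of~\cite[Theorem~3.5]{eupmu}. For a finite run the constant involves the distance to that minimizer, as it does in the original proof. For an infinite run, the existence and the size of a minimizer are part of the conclusion.

\begin{remark}
The statement in~\cite{eupmu} does not list smoothness, but its step size refers to $G$ and its proof uses $G$-smoothness. It also assumes bounded objectives. Since a bounded convex function on $\mathbb{R}^n$ is constant, that assumption has content only in some local form. Theorem~\ref{thm:opt} does not need it in any form.
\end{remark}

Summing~\eqref{eq:step} with multipliers $1,1,1,\dots$ settles the non-convex case.

\begin{theorem}[Pareto Stationary]\label{thm:stat}
Assume (i) $|\ell_u|,|\ell_r|\le B$; (ii) $\alpha_i=\alpha\le\frac1{(1+D)G}$; (iii) $\sum_{i\le t}\beta_i\le S$. Then
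\begin{equation}\label{eq:stat}
\min_{1\le i\le t}\ \min_{(\mu_u,\mu_r)\in\Delta_2}
\|\mu_u\nabla\ell_u(\bt_i)+\mu_r\nabla\ell_r(\bt_i)\|
\le\sqrt{\frac{4B(1+D+KS)}{\alpha t}}.
\end{equation}
\end{theorem}

This contains~\cite[Theorem~3.7]{eupmu}, which makes the stronger assumption $\sum_i(i+1)\beta_i=\cO(1)$. In both theorems, (ii) is the condition $\alpha\le\cO(1/G)$ of~\cite{eupmu} with its constant written out.

\begin{remark}\label{rem:steps}
The same proofs give both rates for every fixed $\alpha<\frac2{(1+D)G}$ (Appendix~\ref{app:steps}). Section~\ref{sec:ablation} shows that both conclusions can fail at $\alpha=\frac2{(1+D)G}$.
\end{remark}

We turn to the auxiliary result. Explicit gradient surgery chooses its weight by minimizing
\[
Q_i(\lambda)=\tfrac12\|\nabla\cC_\lambda(\bt_i)\|^2+\lambda\varepsilon_i,
\]
which is called $L_i$ in~\cite{eupmu}. Let $\lambda_i^*$ minimize $Q_i$ over $[0,D]$.

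\begin{theorem}[Approximate $\lambda^*$]\label{thm:lambda}
Assume (i) $\sum_{i\le t}(\alpha_i+\varepsilon_i)\le A$; (ii) $0<b\le\beta_i\le\frac1{2L^2}$ for $i\le t$. Then
\[
\frac1t\sum_{i=1}^t\big(Q_i(\lambda_i)-Q_i(\lambda_i^*)\big)
\le\cO\left(\frac1t+\frac1{\sqrt{bt}}\right),
\]
with a constant depending only on $G,L,D,A$.
\end{theorem}

Weight steps of order $t^{-1/3}$ give the rate $\cO(1/t^{1/3})$ of~\cite[Theorem~3.4]{eupmu}, and constant weight steps give $\cO(1/t^{1/2})$. Section~\ref{sec:ablation} explains the difference from the printed statement. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Comparison with the Original Proof}
Table~\ref{tab:compare} lists the steps that are removed. Two of them also leave gaps in the original argument. The convex proof ends with a bound on an average of gaps taken with different weights. It omits the conversion to a single point, which it proposes to do by averaging the iterates. The non-convex proof substitutes the closed-form weight of explicit surgery for $\lambda_i$, although EUPMU does not compute that weight. Our proof bounds the last iterate and uses the weights of~\eqref{eq:alg}.

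\begin{table}[ht]
\centering
\caption{Work needed after the basic descent and convexity estimates. Lemma numbers refer to~\cite{eupmu}.}
\label{tab:compare}
\smallskip
\begin{tabular}{lp{0.52\textwidth}p{0.22\textwidth}}
\toprule
Case & Original proof & This paper\\
\midrule
Convex & Bound the static regret (Lemma C.6). Compare fixed and moving minimizers through the mean weight and a triple sum (Lemma C.7). Convert the average to a single point. & Multiply \eqref{eq:step} by $i$ and sum.\\
\addlinespace
Non-convex & Derive a second descent estimate, for $\ell_u$, from the closed-form weight (Lemma C.8). Normalize and sum it (Lemma C.9). & Sum \eqref{eq:step}.\\
\bottomrule
\end{tabular}
\end{table}

\section{Ablation of the Assumptions}\label{sec:ablation}
Our statements fix several details that~\cite{eupmu} leaves inside the $\cO$-notation or states differently. The examples below show why. In all of them $\varepsilon_i=0$.

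\medskip\noindent\textbf{The model step size must depend on $D$.}
On $\mathbb{R}^2$, take $\ba=(2,0)$, $\ell_r(\bt)=\phi(\|\bt\|)$ and $\ell_u(\bt)=\phi(\|\bt-\ba\|)$, where $\phi(0)=0$. The choice $\phi'(s)=\min\{s,3\}$ makes the losses convex, and the choice $\phi'(s)=\max\{0,\min\{s,6-s\}\}$ makes them bounded. In either case $G=1$, $L=3$, and $\phi(s)=s^2/2$ for $s\le3$.

Let $D=3$, $\alpha=\frac12=\frac2{(1+D)G}$, $\beta_1=12$, and $\beta_i=0$ for $i\ge2$. From $\bt_1=(0,1)$ we get $\bt_2=(1,\frac12)$ and $\tilde\delta_1=-\frac14$, so $\lambda_i=3$ for $i\ge2$. The iterates then alternate between $(1,\frac12)$ and $(0,-\frac12)$. By considering the second coordinate, we see that at every iterate every composite loss has gradient norm at least $\frac12$ and optimality gap at least $\frac18$. In particular, $\alpha\le1/G$ alone is not sufficient.

\medskip\noindent\textbf{A finite run needs the distance to the minimizer.}
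Take $\ell_u(x)=\ell_r(x)=\sqrt{1+(x-T)^2}/T$ on $\mathbb{R}$, with $x_1=0$, $\alpha\le1$ and $\beta_i=0$. These losses are convex, $1$-smooth and $1$-Lipschitz. The first $T$ iterates lie in $[0,1]$, where the losses are at most $2$ and the optimality gap is at least $1-2/T$. So $\|\bz\|$ cannot be removed from~\eqref{eq:opt}.

\medskip\noindent\textbf{The printed weight theorem needs a correction.}
Theorem~3.4 of~\cite{eupmu} assumes $\sum_i\alpha_i=\cO(1)$ and $\beta_i/\alpha_i=\cO(t^{-1/3})$. These conditions force $\lambda_i\le K\sum_{j\le t}\beta_j=\cO(t^{-1/3})$ for all $i\le t$. For $\ell_u(x)=-x$, $\ell_r(x)=x$ and $D=1$, we have $Q_i(\lambda)=\frac12(1-\lambda)^2$, so the average gap tends to $\frac12$. The proof in~\cite{eupmu} treats $\beta_i/\alpha_i$ as the step size of the weight update, which in~\eqref{eq:alg} is $\beta_i$. Theorem~\ref{thm:lambda} places the condition on that step size. The same losses with $D=\frac12$ show that $\lambda_i^*$ must be taken in $[0,D]$.

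\section{Conclusion}
Under the step sizes of~\cite{eupmu}, the weight of EUPMU moves slowly enough for the ordinary analysis of gradient descent to go through with one added error term. The two Pareto rates are two ways of summing the resulting inequality.

\appendix

\section{Related Work}\label{app:related}
We first discuss other analyses of implicit gradient surgery, and then the optimization results from which our tools come.

\paragraph{Machine Unlearning.}
The algorithm and the two Pareto rates are due to Zhou et al.~\cite{eupmu}. EraseAnything++~\cite[Theorems III.4, III.5 and III.7]{erasepp} restates their three guarantees for concept erasure. Z-Erase~\cite[Theorem C.6]{zerase} gives a Pareto stationarity result for a closely related update with diminishing step sizes, following a dynamic regret analysis. It also works with the time-varying composite loss, so we claim no novelty for that choice. It is the closest precedent for our proof of Theorem~\ref{thm:stat}. Our step-by-step comparison is with~\cite{eupmu}; we have not examined the appendices of these two later papers in full.

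\paragraph{Multi-Objective Optimization.}
The regret decomposition used in~\cite{eupmu} comes from~\cite{zhou22}, as does the principle that slowly changing weights lead to convergence. Fliege, Vaz and Vicente~\cite{fliege} prove an $\cO(1/t)$ rate for multi-objective steepest descent with averaged weights. Hu, Ho and Yu~\cite[Theorem~3]{hu} extend it to any convex combination of gradients under which all objectives decrease monotonically. Our bound~\eqref{eq:opt} has the same form as theirs, with slow variation of the weight in place of monotonicity.

\paragraph{Gradient Descent and Online Learning.}
For a fixed objective, the potential $(i-1)g_i+\|\bt_i-\bz\|^2/(2\alpha)$ behind Theorem~\ref{thm:opt} is standard; see Bansal and Gupta~\cite{bansal}. Our contribution is to notice that, evaluated at the current weight, it replaces the entire regret analysis. One could instead regard EUPMU as gradient descent on $\cC_{\lambda_T}$ with summable gradient errors. The corresponding $\cO(1/t)$ theorem of Schmidt, Le Roux and Bach~\cite{schmidt} needs an additional lemma on recursive inequalities and is stated for the averaged iterate.

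For the weight theorem, \cite{eupmu} invokes a dynamic regret bound from~\cite{jadbabaie}. Wan, Zhang and Song~\cite[Appendix~H]{wan} showed that online gradient descent on smooth convex losses has dynamic regret $\cO(\sqrt{t(1+V)})$, where $V$ is the total variation of the losses. Theorem~\ref{thm:lambda} is a one-dimensional version of their bound with inexact gradients, and we prove it directly.

\section{Algorithmic Details}
Algorithm~1 of~\cite{eupmu} starts from $\bt_0=\bt_1$ and $\lambda_0=0$. Its first update gives $\lambda_1=0$, which is where~\eqref{eq:alg} begins. The denominator $\alpha_i$ in $\tilde\delta_i$ follows Eq.~(8) of~\cite{eupmu}. Their pseudocode has $\alpha_{i+1}$ there, and the two agree for constant step sizes, hence in both Pareto theorems.

\section{Missing Proofs}\label{app:proofs}

\subsection{Description of the Assumptions}
\begin{assumption}[$L$-Lipschitz and $G$-smooth]
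Each $f\in\{\ell_u,\ell_r\}$ is differentiable on $\mathbb{R}^n$ and satisfies $|f(x)-f(y)|\le L\|x-y\|$ and $\|\nabla f(x)-\nabla f(y)\|\le G\|x-y\|$.
\end{assumption}
For $\lambda\in[0,D]$, it follows that $\cC_\lambda$ is $(1+D)G$-smooth and that $\|\nabla\cC_\lambda\|\le(1+D)L$. The only result we quote is the quadratic bound for an $H$-smooth function~\cite[Lemma 1.2.3]{nesterov}, obtained by integrating the gradient along a segment:
\begin{equation}\label{eq:taylor}
|f(y)-f(x)-\nabla f(x)\cdot(y-x)|\le\tfrac H2\|y-x\|^2.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:step}}\label{app:step}
We separate the move of the model from the move of the weight.
\begin{proof}
Since $\ell_r$ is $L$-Lipschitz, $|\tilde\delta_i|\le L\|\bd_i\|+\varepsilon_i\le K$. Clipping can only shorten a step that starts in $[0,D]$, so $|\lambda_{i+1}-\lambda_i|\le K\beta_i$. By the definition of the gap,
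\[
g_{i+1}-g_i=\big[\cC_{\lambda_i}(\bt_{i+1})-\cC_{\lambda_i}(\bt_i)\big]
+(\lambda_{i+1}-\lambda_i)\big(\ell_r(\bt_{i+1})-\ell_r(\bz)\big).
\]
By~\eqref{eq:taylor}, the first term is at most $-\alpha\|\bd_i\|^2+\frac12(1+D)G\alpha^2\|\bd_i\|^2\le-\frac\alpha2\|\bd_i\|^2$. The second is at most $KM\beta_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
After multiplication by $i$, inequality~\eqref{eq:step} telescopes except for one copy of $g_i$, which convexity absorbs.
\begin{proof}
Since $\|\bt_i-\bz\|\le R$, we may take $M=LR$. Multiply~\eqref{eq:step} by $i\ge1$ and use the convexity bound $g_i\le\bd_i\cdot(\bt_i-\bz)$:
\begin{align*}
i\,g_{i+1}-(i-1)g_i
&\le\bd_i\cdot(\bt_i-\bz)-\frac\alpha2\|\bd_i\|^2+KM\,i\beta_i\\
&=\frac{\|\bt_i-\bz\|^2-\|\bt_{i+1}-\bz\|^2}{2\alpha}+KM\,i\beta_i.
\end{align*}
Summing over $1\le i<t$ gives
\[
(t-1)g_t\le\frac{R^2}{2\alpha}+KM\sum_{i<t}i\beta_i.
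\]
This is already the $\cO(1/t)$ rate, for the weight $\lambda_t$.

To use one weight for the whole run, note that $|\lambda_T-\lambda_t|\le K\sum_{t\le i<T}\beta_i$. (For $T=\infty$ the limit exists because the increments are summable.) Replacing $\lambda_t$ by $\lambda_T$ in $g_t$ therefore raises $(t-1)g_t$ by at most $KM\sum_{t\le i<T}i\beta_i$. The two sums of $i\beta_i$ total at most $S$, and division by $1+\lambda_T\ge1$ gives~\eqref{eq:opt}.

If $T=\infty$, the iterates have a cluster point $\bt^*$ with $\|\bt^*\|\le B$. Passing to the limit in~\eqref{eq:opt} along a subsequence gives $\cC(\bt^*)\le\cC(\bz)$ for every $\bz$. The choice $\bz=\bt^*$ has $R\le2B$ and gives~\eqref{eq:optmin}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}}\label{app:stat}
\begin{proof}
Take $\bz=\bt_1$ and $M=2B$. Then $g_1=0$ and $g_{t+1}\ge-2(1+D)B$, so summing~\eqref{eq:step} gives
\[
\frac\alpha2\sum_{i=1}^t\|\bd_i\|^2\le2(1+D)B+2KBS.
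\]
Hence some $\|\bd_i\|$ is at most the right side of~\eqref{eq:stat}. The vector $\bd_i/(1+\lambda_i)$ is a convex combination of the two gradients, and its norm is at most $\|\bd_i\|$.
\end{proof}

\subsection{Demonstration of Remark~\ref{rem:steps}}\label{app:steps}
\begin{proof}
Suppose that $\kappa=2-\alpha(1+D)G$ lies in $(0,1)$. Appendix~\ref{app:step} then gives~\eqref{eq:step} with $\kappa\alpha/2$ in place of $\alpha/2$, so~\eqref{eq:stat} holds with $\kappa\alpha$ in place of $\alpha$. In Appendix~\ref{app:opt}, use the multiplier $w_i=i-1+1/\kappa$. For $i\ge1$ it satisfies $w_i-w_{i-1}=1$, $\kappa w_i\ge1$ and $i\le w_i\le i/\kappa$. The same telescoping gives
\[
w_{t-1}g_t\le w_0g_1+\frac{R^2}{2\alpha}+\frac{KM}{\kappa}\sum_{i<t}i\beta_i.
\]
Since $g_1\le(1+D)LR$, the rest of that proof applies with larger constants.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lambda}}
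Here we apply a descent argument to the weight, and use one inequality at two comparison points.
\begin{proof}
Put $p_i=(\lambda_i-\lambda_{i+1})/\beta_i$ and $c=\frac12G(1+D)^2L^2$. Since $Q_i'(\lambda_i)=\nabla\ell_r(\bt_i)\cdot\bd_i+\varepsilon_i$, inequality~\eqref{eq:taylor} gives $|Q_i'(\lambda_i)-\tilde\delta_i|\le c\alpha_i$. Moreover $0\le Q_i''\le L^2\le1/(2\beta_i)$, so
\[
|Q_i'(\lambda_{i+1})-\tilde\delta_i|\le\tfrac12|p_i|+c\alpha_i.
\]
For $\nu\in[0,D]$, the projection in~\eqref{eq:alg} satisfies $(\tilde\delta_i-p_i)(\lambda_{i+1}-\nu)\le0$. Bounding the convex function $Q_i$ below by its tangent at $\lambda_{i+1}$, we obtain
\begin{equation}\label{eq:dual}
Q_i(\lambda_{i+1})-Q_i(\nu)\le p_i(\lambda_{i+1}-\nu)+\tfrac12|p_i|\,|\lambda_{i+1}-\nu|+cD\alpha_i.
\end{equation}

For $\lambda\in[0,D]$, the function $\frac12\|\nabla\cC_\lambda\|^2$ is $(1+D)^2GL$-Lipschitz in $\bt$. Hence $Q_{i+1}(\lambda)-Q_i(\lambda)\le(1+D)^3GL^2\alpha_i+D\varepsilon_{i+1}$. Together with $Q_1(0)\le L^2/2$ and $Q_t\ge0$ on $[0,D]$, this yields
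\[
W:=\sum_{i=1}^t\big(Q_i(\lambda_i)-Q_i(\lambda_{i+1})\big)
\le Q_1(0)+\sum_{i=1}^{t-1}(Q_{i+1}-Q_i)(\lambda_{i+1})\le\cO(1).
\]

Summing~\eqref{eq:dual} with $\nu=\lambda_i$ gives $\frac b2\sum_{i\le t}p_i^2\le W+cDA\le\cO(1)$. Summing it with $\nu=\lambda_i^*$ and applying the Cauchy--Schwarz inequality gives
\[
\sum_{i=1}^t\big(Q_i(\lambda_i)-Q_i(\lambda_i^*)\big)
\le W+cDA+\frac{3D}2\sum_{i=1}^t|p_i|
\le\cO\big(1+\sqrt{t/b}\big).
\]
Dividing by $t$ completes the proof.
\end{proof}

\section{Limitations}
Like the theorems they reprove, our results concern exact gradients and exact loss values. The Pareto rates assume summable weight steps, so they do not cover a constant $\beta$ over an unbounded run. They also do not identify which tradeoff the algorithm selects. In particular, we make no claim about the utility bounds in Remarks~3.3 and~3.6 of~\cite{eupmu}.

\end{document}
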